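\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathcal L}

\title{\large Partial stabilization of stochastic systems by control Lyapunov functions without convexity in the control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partial stabilization is studied for Ito systems whose drift and possibly degenerate diffusion depend nonlinearly on the control. From a control Lyapunov function satisfying a topological selection condition, we construct a static feedback that is smooth outside the target set. Under the small control property and extendability of solutions, this feedback is continuous and ensures partial asymptotic stability in probability. The selection condition holds whenever no control cancels the noise outside the target set, and some function satisfies it whenever a continuous stabilizer with a strict Lyapunov function exists. For control-affine systems, we obtain a pointwise sufficient condition with a sharp rank threshold. As an application, driftless systems with smooth, nonvanishing, bracket generating vector fields are stabilized by continuous static feedback when their inputs carry independent multiplicative Ito noises of any nonzero intensities.
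\end{abstract}

\section{Introduction}
Random disturbances often enter a mechanical system through its actuators, so that the control changes the diffusion as well as the drift. Lyapunov's direct method~\cite{Khas} is the main tool for analyzing such models, and control Lyapunov functions turn it into a design method. In the deterministic case, Artstein's theorem~\cite{Art} derives a relaxed stabilizing feedback from a control Lyapunov function. For control-affine systems an ordinary feedback exists and is given by Sontag's formula~\cite{Son}. For non-affine systems one has to resort, in general, to other classes of controls, such as time-varying feedback~\cite{CR}.

Florchinger~\cite{Fl95} extended the affine theory to Ito equations. In many applications only some of the state variables have to be stabilized, and Zuyev and Vasylieva~\cite{ZV} proposed a Sontag-type controller for this problem. Their theorem assumes an unconstrained control, a control-affine drift, and a diffusion that does not depend on the control. The Lyapunov inequality is then affine in the control. If the diffusion is control-affine as well, the inequality is quadratic and its solution set need not be convex. Stabilizers for control-dependent noise have been obtained under additional conditions in~\cite{Fl97,CO,DF,OMA}; see also~\cite{BC} for almost sure stability. These designs select a control that makes the given function decrease. A continuous selection of this kind may fail to exist even in simple examples.

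The goal of this paper is to extend the theorem of~\cite{ZV} to general nonlinear dependence on the control. We show that a continuous feedback may pass through controls that violate the Lyapunov inequality, provided that they do not cancel the noise. The Lyapunov function is corrected by a term that is arbitrarily small together with its gradient, and the prescribed rate of decrease is kept. Noise of rank one suffices. The hypothesis that replaces convexity is a selection condition, which holds automatically in the setting of~\cite{ZV}.

Noise has been used before to overcome topological obstructions, for the Brockett integrator in~\cite{Nish} and for navigation problems in~\cite{Ela}. There it is added by the designer, whereas in our main theorem it is a given part of the model. For nondegenerate diffusions, the approximation of general policies by smooth ones is also known in optimal control~\cite{PY}.

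The main result is proved in Section~3. Section~4 treats control-affine systems and shows that a control Lyapunov function alone does not imply stabilizability. Nonholonomic systems, including the trolley from~\cite{ZV}, are considered in Section~5.

\section{Notations and definitions}
Let $w(t)$ be a standard $d$-dimensional Wiener process. We study the Ito system
\begin{equation}\label{sys}
dx=f(x,u)\,dt+\sigma(x,u)\,dw(t),\qquad x\in D,\quad u\in U,
\end{equation}
where $x=(y,z)\in\R^m\times\R^p$, $m\ge1$, $p\ge0$, $n=m+p$. For a fixed $H\in(0,\infty]$, we put
$$
D=\{x:\|y\|<H\},\qquad M=\{x:y=0\},\qquad X=D\setminus M .
$$
The set $U\subseteq\R^k$ is closed and convex, $0\in U$, and the maps $f:D\times U\to\R^n$, $\sigma:D\times U\to\R^{n\times d}$ are locally Lipschitz. Vectors and matrices carry the Euclidean (Frobenius) norm, and ``smooth'' means $C^\infty$. The class $\mathcal K$ consists of the continuous strictly increasing functions on $[0,\infty)$ that vanish at zero. The generator of~\eqref{sys} is
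$$
\LL_uV(x)=f(x,u)\cdot\nabla V(x)+\tfrac12\operatorname{tr}\bigl(\sigma(x,u)^T\nabla^2V(x)\,\sigma(x,u)\bigr),
$$
and we write $\LL_h$ when $u=h(x)$.

A \emph{control bound} $\rho$ is either a positive continuous function on $X$ or the constant $\infty$. It defines the convex sets $U(x)=\{u\in U:\|u\|<\rho(x)\}$. A \emph{rate} is a function $\ell\in C(X)$ such that $\ell(x)\ge\alpha(\|y\|)$ for some positive continuous function $\alpha$ on $(0,H)$. We put $\ell=0$ on $M$.

\begin{definition}
A function $V\in C(D)\cap C^2(X)$ is a $y$-stochastic control Lyapunov function ($y$-SCLF) with bound $\rho$ and rate $\ell$ if
\begin{equation}\label{beta}
\beta_1(\|y\|)\le V(x)\le\beta_2(\|y\|),\qquad x\in D,
\end{equation}
for some $\beta_1,\beta_2\in\mathcal K$, and, for every $x\in X$,
$$
G(x):=\{u\in U(x):\LL_uV(x)<-\ell(x)\}\ne\emptyset .
$$
\end{definition}

If $p=0$, a suitable rate exists as soon as $\inf_{u\in U(x)}\LL_uV(x)<0$ on $X$. Indeed, this infimum is upper semicontinuous, and closed spherical shells are compact.

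\begin{definition}\label{scp}
A $y$-SCLF has the small control property if $\rho(x)\to0$ as $x$ tends to any point of $M$, and for every compact $K\subset D$ there is a constant $C_K$ such that
\begin{equation}\label{grad}
\|\sigma(x,u)^T\nabla V(x)\|^2\le C_KV(x),\qquad x\in K\cap X,\quad u\in U(x).
\end{equation}
\end{definition}

These definitions cover the functions considered in~\cite{ZV}. There $V\in C^2(D)$ and $\inf_u\LL_uV\le-\alpha(\|y\|)$, where the infimum may be taken over arbitrarily small controls near each point of $M$. Put $\ell=\alpha(\|y\|)/2$. The function $\mu(x)=\inf\{\|u\|:\LL_uV(x)<-\ell(x)\}$ is finite and upper semicontinuous on $X$, and it tends to zero at $M$. Each $q=(y_q,z_q)\in X$ is the center of a ball in $X$ of radius less than $\|y_q\|/2$ on which $\mu<\mu(q)+\|y_q\|$. Gluing the constants $\mu(q)+\|y_q\|$ by a partition of unity gives a bound $\rho>\mu$ that tends to zero at $M$. Finally, \eqref{grad} holds because a nonnegative function $V\in C^2(D)$ satisfies $\|\nabla V\|^2\le CV$ on each compact set, by Taylor's formula.

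For a continuous feedback $h:D\to U$, the closed-loop system
\begin{equation}\label{cl}
dx=f(x,h(x))\,dt+\sigma(x,h(x))\,dw(t),\qquad x(0)=\xi\in D,
\end{equation}
has a weak solution up to its lifetime $\zeta$, the limit of the exit times from compact subsets of $D$~\cite[Ch.~IV]{IW}. It need not be unique, and our statements refer to \emph{every} weak solution.

We call the solutions \emph{$z$-extendable} if, for each continuous $h$ with $h(x)\in U(x)$ on $X$, one has $\zeta=\infty$ almost surely on the event $\{\sup_{t<\zeta}\|y(t)\|<H\}$. This is the closed-loop form of the assumption made in~\cite{ZV}. It holds if $p=0$. It also holds if, for each $r<H$, the $z$-components of $f$ and $\sigma$ are bounded by $C_r(1+\|z\|)$ for $0<\|y\|\le r$, $u\in U(x)$.

\begin{definition}
System~\eqref{cl} is asymptotically $y$-stable in probability if, for any $r\in(0,H)$ and $\gamma>0$, there is a $\delta>0$ such that every solution with $\|y(0)\|<\delta$ satisfies $P(\mathcal E_r)>1-\gamma$, where
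$$
\mathcal E_r=\Bigl\{\zeta=\infty,\ \sup_{t\ge0}\|y(t)\|<r,\ \lim_{t\to\infty}y(t)=0\Bigr\}.
$$
The stability is global if, moreover, $H=\infty$ and every solution almost surely satisfies $\zeta=\infty$ and $y(t)\to0$.
\end{definition}

The definition in~\cite{ZV} asks for convergence with probability one also when $H<\infty$. Lyapunov conditions on $D$ alone cannot guarantee this. For instance, $dy=-y\,dt+y\,dw$ has the strict Lyapunov function $y^2$, but its solution leaves $(-H,H)$ with probability $(|y(0)|/H)^3$.

To state our main hypothesis, we add to $G(x)$ all the controls that do not cancel the noise:
$$
R(x)=G(x)\cup\{u\in U(x):\sigma(x,u)\ne0\}.
$$

\begin{definition}
Let $A(x)$ be the union of the path components of $R(x)$ that meet $G(x)$. A $y$-SCLF satisfies the selection condition if there is a continuous map $h_0:X\to U$ with $h_0(x)\in A(x)$ for all $x\in X$.
\end{definition}

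The map $h_0$ does not have to be stabilizing. If $\sigma(x,u)\neq 0$ for all $x\in X$ and $u\in U(x)$, then $A(x)=U(x)$ and one can take $h_0=0$.

\section{Main result}
\begin{theorem}\label{main}
Let $V$ be a $y$-SCLF for system~\eqref{sys}, with bound $\rho$ and rate $\ell$, that satisfies the selection condition.

{\rm(a)} For every positive function $\varepsilon\in C(X)$, there exist a smooth feedback $h$ on $X$ with $h(x)\in U(x)$ and a function $W\in C^2(X)$ such that
\begin{equation}\label{concl}
V-\varepsilon\le W\le V,\qquad\|\nabla W-\nabla V\|\le\varepsilon,\qquad\LL_hW<-\ell\quad\text{on }X.
\end{equation}

{\rm(b)} Assume also the small control property and $z$-extendability, and let $\varepsilon\le\min\{V/2,\sqrt V\}$. Then $h$, extended by $h(0,z)=0$, is continuous on $D$, and every solution of~\eqref{cl} satisfies
\begin{equation}\label{est}
P(\mathcal E_r)\ge1-\frac{2V(\xi)}{\beta_1(r)}\quad(0<r<H),\qquad E\int_0^\zeta\ell(x(t))\,dt\le V(\xi).
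\end{equation}
Thus~\eqref{cl} is asymptotically $y$-stable in probability, and globally so if $H=\infty$ and $\beta_1$ is unbounded. Solutions are pathwise unique until they reach $M$, and they remain in $M$ afterwards.
\end{theorem}

The correction $W-V$ is supplied by the following lemma, which does not involve the control system. Its proof uses fast one-dimensional oscillations on separated scales, an idea borrowed from convex integration and holonomic approximation~\cite{Gro,EM}.

\begin{lemma}\label{cells}
Let $\mathcal O$ be an open cover of an open set $X\subseteq\R^n$, and let $\eta,\Lambda\in C(X)$ be positive. There exist $\phi\in C^\infty(X)$ and an at most countable, locally finite family of pairwise disjoint compact sets $K_j\subset X$, each contained in a member of $\mathcal O$, such that
\begin{gather}
-\eta\le\phi\le0,\qquad\|\nabla\phi\|\le\eta,\qquad\nabla^2\phi\le\eta I\quad\text{on }X,\label{small}\\
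\nabla^2\phi\le-\Lambda I\quad\text{on }X\setminus\textstyle\bigcup_jK_j.\label{conc}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Step 1.} By an $(a,b)$-set we mean a union of nonempty compact sets, called cells, with diameters at most $a$ and mutual distances at least $b>0$. Let $F$ be an $(a,b)$-set and $F'$ an $(a',b')$-set with $b'\le a'\le b/3$. We claim that $F\cup F'$ is an $(a+4a',b')$-set.

Attach to each cell of $F$ the finitely many cells of $F'$ at a distance less than $b'$ from it. No cell is attached twice, since $a'+2b'\le b$. The enlarged cells have diameters at most $a+2(a'+b')$. Together with the unattached cells of $F'$, they are at mutual distances at least $b'$. This proves the claim.

\emph{Step 2.} Let $\eta,\Lambda,a$ be positive constants. We construct $\phi\in C^\infty(\R^n)$ that satisfies~\eqref{small} on $\R^n$ and has $\nabla^2\phi\le-\Lambda I$ outside an $(a,b)$-set, for some $b>0$.

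Take $n^2$ unit vectors $e_{ij}$, $1\le i,j\le n$, any $n$ of which are linearly independent. For example, normalize the vectors $(1,t,\dots,t^{n-1})$, $t=1,\dots,n^2$. There is a $c>0$ such that
\begin{equation}\label{frame}
\sum_{i=1}^ne_{ij_i}e_{ij_i}^T\ge cI\qquad\text{for every choice of }j_1,\dots,j_n.
\end{equation}
Choose a smooth $1$-periodic function $\omega\ge0$ with mean value one and a number $\kappa\in(0,1/2)$ such that $\omega\ge n^2(1+\Lambda/\eta)/c$ on $[-\kappa,\kappa]$. Since $1-\omega$ has mean value zero, there is a smooth $1$-periodic function $\psi\le0$ with $\psi''=1-\omega$. For $\delta_1>\dots>\delta_n>0$, put
$$
\phi(x)=\frac{\eta}{n^2}\sum_{i,j=1}^n\delta_i^2\,\psi\Bigl(\frac{e_{ij}\cdot x}{\delta_i}\Bigr).
$$
Then
\begin{equation}\label{hess}
\nabla^2\phi(x)\le\eta I-\frac{\eta}{n^2}\sum_{i,j=1}^n\omega\Bigl(\frac{e_{ij}\cdot x}{\delta_i}\Bigr)e_{ij}e_{ij}^T ,
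\end{equation}
and~\eqref{small} holds if $\delta_1$ is small. Consider the sets
$$
F_i=\{x:\operatorname{dist}(e_{ij}\cdot x/\delta_i,\mathbb Z)\ge\kappa\ \text{ for all }j\},\qquad F=F_1\cup\dots\cup F_n .
$$
If $x\notin F$, then for each $i$ there is a $j_i$ with $\operatorname{dist}(e_{ij_i}\cdot x/\delta_i,\mathbb Z)<\kappa$. Hence $\nabla^2\phi(x)\le-\Lambda I$ by~\eqref{frame} and~\eqref{hess}.

Since $e_{i1},\dots,e_{in}$ is a basis, $F_i$ is a $(C\delta_i,2\kappa\delta_i)$-set whose cells are parallelepipeds. Here $C\ge1$ depends only on the vectors $e_{ij}$. Set $\delta_{i+1}=2\kappa\delta_i/(3C)$. Applying Step~1 successively, we find that $F$ is a $(4nC\delta_1,2\kappa\delta_n)$-set. It remains to take $\delta_1\le a/(4nC)$.

\emph{Step 3.} In the general case, cover $X$ by compact sets $S_i\subset X$, $i\ge1$, and choose $\chi_i\in C_c^\infty(X;[0,1])$ with locally finite supports such that $\chi_i=1$ on an open neighborhood $N_i$ of $S_i$. Apply Step~2 with the constant $\Lambda_i=\max_{\operatorname{supp}\chi_i}(\Lambda+2\eta)$ and with small constants $\eta_i,a_i$. Denote the resulting function by $\phi_i$ and its exceptional set by $F^{(i)}$. We have
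$$
\nabla^2(\chi_i\phi_i)=\chi_i\nabla^2\phi_i+\nabla\chi_i\nabla\phi_i^T+\nabla\phi_i\nabla\chi_i^T+\phi_i\nabla^2\chi_i .
$$
So, for small $\eta_i$, the function $\chi_i\phi_i$ satisfies~\eqref{small} with $2^{-i}\eta$ in place of $\eta$. For small $a_i$, each cell of $F^{(i)}$ that meets $S_i$ lies in $N_i$ and in a member of $\mathcal O$.

The function $\phi=\sum_i\chi_i\phi_i$ satisfies~\eqref{small}. Let $B$ be the set of $x\in X$ at which the largest eigenvalue of $\nabla^2\phi(x)$ is at least $-\Lambda(x)$. It is closed in $X$. On $N_i\setminus F^{(i)}$ we have $\nabla^2\phi\le(\eta-\Lambda_i)I<-\Lambda I$, so $B\cap N_i\subseteq F^{(i)}$. Consequently, if $\Pi$ is a cell of $F^{(i)}$ that meets $S_i$, then $B\cap\Pi$ is compact and relatively open in $B$.

There are finitely many such sets for each $i$, and together they form a locally finite cover of $B$. Enumerate them as $B_1,B_2,\dots$ and put $K_j=B_j\setminus(B_1\cup\dots\cup B_{j-1})$, discarding empty sets. The sets $K_j$ are compact and disjoint, and their union is $B$. This gives~\eqref{conc}.
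\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
\emph{Step 1: local paths of controls.} The graphs of $G$ and $R$ are open in $X\times U$. So is the graph of $A$. Indeed, a path in $R(q)$ from $u$ to $G(q)$ is also a path in $R(x)$ ending in $G(x)$ for all $x$ near $q$, and controls near $u$ can be joined to $u$ by segments. We may therefore assume that $h_0$ is smooth, after replacing it with a sufficiently close convex combination of its values by means of a partition of unity.

Fix $q\in X$ and a path $\gamma:[0,1]\to R(q)$ with $\gamma(0)=h_0(q)$, $\gamma(1)\in G(q)$. The Bernstein polynomials of $\gamma$ have the same endpoints, take values in $U$, and converge to $\gamma$ uniformly. Hence we may assume that $\gamma$ is smooth and, after a reparametrization, constant on $[0,1/2]$. Take a smooth $\vartheta:[0,1]\to[0,1]$ with $\vartheta(0)=0$ and $\vartheta=1$ on $[1/2,1]$, and put
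$$
\Gamma(x,s)=(1-\vartheta(s))h_0(x)+\vartheta(s)\gamma(s).
$$
Since $\Gamma(q,\cdot)=\gamma$, for all $x$ in a closed ball in $X$ centered at $q$ we have
\begin{equation}\label{path}
\Gamma(x,0)=h_0(x),\qquad\Gamma(x,s)\in R(x)\quad(0\le s\le1),\qquad\Gamma(x,1)\in G(x).
\end{equation}
Passing to a refinement, we obtain a locally finite open cover $\mathcal O=\{O_i\}$ of $X$ with compact closures $\overline{O}_i\subset X$, and smooth maps $\Gamma_i$ that satisfy~\eqref{path} on $\overline{O}_i$.

\emph{Step 2: the function $W$.} Put $Q(x,u)=\LL_uV(x)+\ell(x)$ and
$$
T_i=\{(x,\Gamma_i(x,s)):x\in\overline O_i,\ 0\le s\le1\}.
$$
By~\eqref{path} and compactness, there are $c_i,C_i>0$ such that
\begin{gather*}
\max\{-Q,\|\sigma\|^2\}\ge c_i,\qquad|Q|+\|f\|+\|\sigma\|^2\le C_i\quad\text{on }T_i,\\
Q(x,\Gamma_i(x,1))\le-c_i\quad\text{for }x\in\overline O_i .
\end{gather*}
By local finiteness, there are positive continuous functions $\eta,\Lambda$ on $X$ such that $\eta<\min\{1,\varepsilon,c_i/C_i\}$ and $\Lambda>2C_i/c_i$ on each $\overline O_i$. Apply Lemma~\ref{cells}, and put $W=V+\phi$ and $B=\bigcup_jK_j$. The first two properties in~\eqref{concl} follow from~\eqref{small}.

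Let $(x,u)\in T_i$. If $Q(x,u)\le-c_i$, then~\eqref{small} gives
\begin{equation}\label{case1}
\LL_uW+\ell=Q+\LL_u\phi\le-c_i+\eta\bigl(\|f\|+\tfrac12\|\sigma\|^2\bigr)<0 .
\end{equation}
Otherwise $\|\sigma(x,u)\|^2\ge c_i$, and if $x\notin B$, then~\eqref{conc} gives
\begin{equation}\label{case2}
\LL_uW+\ell\le|Q|+\|f\|-\tfrac12\Lambda\|\sigma\|^2\le C_i-\tfrac12\Lambda c_i<0 .
\end{equation}

\emph{Step 3: the feedback.} For each $j$, fix $i(j)$ with $K_j\subset O_{i(j)}$. The set $(B\setminus K_j)\cup(\R^n\setminus O_{i(j)})$ is closed in $\R^n$ and lies at a distance $d_j>0$ from $K_j$. Let $N_j$ be the open neighborhood of $K_j$ of radius $\min\{d_j/3,1/j\}$. These neighborhoods are pairwise disjoint and locally finite in $X$, and $N_j\subset O_{i(j)}$. Take $\chi_j\in C_c^\infty(N_j;[0,1])$ with $\chi_j=1$ on $K_j$, and define
$$
h(x)=\begin{cases}\Gamma_{i(j)}(x,\chi_j(x)),&x\in N_j,\\ h_0(x),&x\in X\setminus\bigcup_jN_j .\end{cases}
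$$
This map is smooth, and $h(x)\in U(x)$. If $x\in K_j$, then $h(x)=\Gamma_{i(j)}(x,1)$ and~\eqref{case1} applies. If $x\notin B$, then $(x,h(x))\in T_i$ for some $i$, and either~\eqref{case1} or~\eqref{case2} applies. This proves~(a).

\emph{Step 4: a supermartingale inequality.} Under the assumptions of~(b), the extension of $h$ is continuous because $\|h\|<\rho$. Since $V/2\le W\le V$, the function $W$ extends continuously by zero to $M$. By~\eqref{grad} and~\eqref{concl}, for each compact $K\subset D$ we have
$$
\|\sigma(x,h(x))^T\nabla W(x)\|^2\le C_K'W(x),\qquad x\in K\cap X .
$$
Let $\theta$ be a smooth function with $\theta=0$ on $(-\infty,1]$, $0\le\theta'\le1$, and $\theta'=1$ on $[2,\infty)$. For $\delta>0$, the function $W_\delta=\delta\,\theta(W/\delta)$ vanishes near $M$, so it belongs to $C^2(D)$. Moreover, $|W_\delta-W|\le2\delta$, and on $K$
$$
\LL_hW_\delta=\theta'(W/\delta)\LL_hW+\frac{\theta''(W/\delta)}{2\delta}\|\sigma^T\nabla W\|^2\le-\ell\,\mathbf 1_{\{W\ge2\delta\}}+C_K''\mathbf 1_{\{0<W\le2\delta\}},
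$$
where $C''_K$ does not depend on $\delta$.

Take any solution of~\eqref{cl}, with filtration $\{\mathcal F_t\}$, and let $\tau$ be its exit time from a compact neighborhood $K\subset D$ of $\xi$. Apply Ito's formula to $W_\delta$ and let $\delta\to0$. The last indicator tends to zero at every point, so the dominated and monotone convergence theorems give, for $s\le t$,
$$
E\Bigl[W(x(t\wedge\tau))+\int_{s\wedge\tau}^{t\wedge\tau}\ell(x(t'))\,dt'\Bigm|\mathcal F_s\Bigr]\le W(x(s\wedge\tau)).
$$
Put $Y_t=W(x(t))$ for $t<\zeta$ and $Y_t=0$ for $t\ge\zeta$. Multiplying by $\mathbf 1_{\{s<\tau\}}$ and letting $K$ exhaust $D$, we obtain from Fatou's lemma
\begin{equation}\label{super}
E\Bigl[Y_t+\int_{s\wedge\zeta}^{t\wedge\zeta}\ell(x(t'))\,dt'\Bigm|\mathcal F_s\Bigr]\le Y_s .
\end{equation}
This implies the second estimate in~\eqref{est}.

\emph{Step 5: stability.} We finish with the classical argument of~\cite{Khas}. The process $Y$ is a nonnegative right-continuous supermartingale, and $Y_t\ge\beta_1(\|y(t)\|)/2$ for $t<\zeta$. By the maximal inequality,
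$$
P\Bigl\{\sup_{t<\zeta}\|y(t)\|\ge r\Bigr\}\le\frac{2V(\xi)}{\beta_1(r)} .
$$
Almost surely on the complementary event, $\zeta=\infty$, the limit $Y_\infty$ exists, and $\int_0^\infty\ell\,dt<\infty$. If $Y_\infty>0$, then $W\le\beta_2(\|y\|)$ shows that $\|y(t)\|$ eventually stays in a compact subinterval of $(0,H)$, and the integral diverges. Hence $Y_\infty=0$ and $y(t)\to0$, which proves~\eqref{est}. The stability statements follow from~\eqref{beta}, with $r\to\infty$ in the global case.

Finally, the coefficients of~\eqref{cl} are locally Lipschitz on $X$, which gives pathwise uniqueness there. A nonnegative right-continuous supermartingale stays at zero once it reaches zero, so no solution leaves $M$.
\end{proof}

\begin{remark}
Suppose that $W\in C(D)\cap C^2(X)$ obeys bounds of the form~\eqref{beta}, and that $\LL_hW<-\ell$ for a feedback $h(x)\in U(x)$ continuous on $X$. Then $W$ is a $y$-SCLF satisfying the selection condition with $h_0=h$. By Theorem~\ref{main}(a) with $\varepsilon\le V/2$, \emph{such a pair $(h,W)$ exists if and only if some $y$-SCLF with bound $\rho$ and rate $\ell$ satisfies the selection condition}. We make no claim about stabilizers that are not known to have a Lyapunov function.
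\end{remark}

Recall that a nonempty space is $(n-1)$-connected if every continuous map of a sphere of dimension at most $n-1$ into it is homotopic to a constant.

\begin{corollary}\label{cor}
A $y$-SCLF satisfies the selection condition in each of the following cases:
\begin{itemize}
\item[\rm(i)] the set $N=\{x\in X:\sigma(x,u)=0\text{ for some }u\in U(x)\}$ has no accumulation point in $X$;
\item[\rm(ii)] the set $R(x)$ is $(n-1)$-connected for every $x\in X$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) For $q\in N$, choose $u_q\in G(q)$ and a continuous cutoff function $\chi_q:X\to[0,1]$ with $\chi_q(q)=1$. Take the supports disjoint, locally finite, and so small that $u_q\in U(x)$ on $\operatorname{supp}\chi_q$. Since $A(x)=U(x)$ for $x\notin N$, the map $h_0=\sum_q\chi_qu_q$ is a selection of $A$.

(ii) Here $A=R$. We use Michael's theorem~\cite[Theorem~1.2]{Mic}: a lower semicontinuous set-valued map from a paracompact space of dimension at most $n$ to a complete metric space has a continuous selection if its values are closed, $(n-1)$-connected, and form an equi-locally $(n-1)$-connected family.

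The graph $\mathcal R$ of $R$ is open in $\R^n\times U$, hence completely metrizable. The map $x\mapsto\{x\}\times R(x)$ is lower semicontinuous and has closed values in $\mathcal R$. Each point of $\mathcal R$ has arbitrarily small product neighborhoods that meet every value in a convex or empty set. This gives the equi-local connectedness, and the theorem applies.
\end{proof}

In the setting of~\cite{ZV}, we have $R(x)=U(x)$ where $\sigma(x)\ne0$, and $R(x)=G(x)$ elsewhere. Both sets are convex, so case~(ii) applies. Case~(i) puts no restriction on how $f$ depends on $u$, and the noise may act on the $z$-variables alone. In particular, any system falls under~(i) after a variable $z_{p+1}$ with $dz_{p+1}=dw_{d+1}$ is appended and made available to the controller.

The next example shows that the correction of $V$ cannot be avoided.

\begin{example}
Let $x,u\in\mathbb C\cong\R^2$, $p=0$, $H=\infty$, $d=1$, $\lambda\in\R\setminus\{0\}$, and
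$$
dx=u^2dt+\lambda x\,dw .
$$
For $V=|x|^2$ we have $\LL_uV=2\operatorname{Re}(\bar xu^2)+\lambda^2|x|^2$. No continuous feedback satisfies $\LL_hV<0$ on a circle centered at the origin, since $h^2$ would then have winding number one. However, for any $c>0$, $V$ is a $y$-SCLF with $\ell=cV$ and $\rho(x)^2=(c+\lambda^2)|x|$, and $N=\emptyset$. Theorem~\ref{main} provides a continuous global stabilizer. As $\ell\ge cW$, inequality~\eqref{super} also gives $E|x(t)|^2\le2e^{-ct}|\xi|^2$.
\end{example}

\section{Systems with control-affine drift and diffusion}
Let $U=\R^k$ and
\begin{equation}\label{aff}
f(x,u)=f_0(x)+\sum_{i=1}^ku_if_i(x),\qquad\sigma(x,u)=\sigma_0(x)+\sum_{i=1}^ku_i\sigma_i(x).
\end{equation}
Then $\LL_uV$ is a quadratic polynomial in $u$, and we assume nothing about its signature. Put $Z(x)=\{u\in U(x):\sigma(x,u)=0\}$, and let $\operatorname{rk}(x)$ be the dimension of the span of $\sigma_1(x),\dots,\sigma_k(x)$ in $\R^{n\times d}$.

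\begin{theorem}\label{affine}
{\rm(a)} Let $V$ be a $y$-SCLF for~\eqref{sys}, \eqref{aff}. Suppose that at each $x\in X$ at least one of the following holds:
\begin{equation}\label{alt}
Z(x)=\emptyset,\qquad Z(x)\cap G(x)\ne\emptyset,\qquad\operatorname{rk}(x)\ge n+1 .
\end{equation}
Then $V$ satisfies the selection condition, so Theorem~\ref{main} applies.

{\rm(b)} The number $n+1$ cannot be lowered. For any $1\le k\le n$, there is a smooth system~\eqref{sys}, \eqref{aff} on $\R^n$, with $p=0$, that has a $y$-SCLF $V\in C^2(\R^n)$ with the small control property, satisfies $Z(x)\cap G(x)\ne\emptyset$ or $\operatorname{rk}(x)=k$ at each $x\neq0$, and is not made asymptotically stable in probability by any continuous feedback.
\end{theorem}

\begin{proof}
(a) We check condition~(ii) of Corollary~\ref{cor}. If $Z(x)=\emptyset$, then $R(x)=U(x)$ is convex.

If $u^*\in Z(x)\cap G(x)$, then $R(x)$ is star-shaped about $u^*$. Indeed, let $u\in R(x)$ and $u_t=u^*+t(u-u^*)$, $0<t\le1$. Then $\sigma(x,u_t)=t\sigma(x,u)$, so $u_t\in R(x)$ if $u\notin Z(x)$. If $u\in Z(x)$, then $u\in G(x)$. Since $\LL_uV(x)$ is affine in $u$ on $Z(x)$, we get $u_t\in G(x)$.

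In the remaining case, $R(x)=U(x)\setminus Z(x)$, where $Z(x)$ is the nonempty intersection of $U(x)$ with an affine subspace of codimension $\operatorname{rk}(x)\ge n+1$. A radial homeomorphism of $U(x)$ onto $\R^k$, centered at a point of $Z(x)$, maps $Z(x)$ onto this subspace. Hence $R(x)$ is homotopy equivalent to a sphere of dimension $\operatorname{rk}(x)-1\ge n$, which is $(n-1)$-connected.

(b) Define a smooth map $\nu:\R^n\to\R^k$ by $\nu(0)=0$ and
$$
\nu(x)=\bigl(e^{-1/\|x\|}\sin(\pi/\|x\|),\,x_2,\dots,x_k\bigr).
$$
Its zeros in $X$ lie on the spheres $\|x\|=1/j$, $j\ge1$. Identify $\R^k$ with the span of the first $k$ coordinate vectors. The point $(1/j,0,\dots,0)$ is a nondegenerate zero of $\nu|_{\R^k}$. Let $B_j\subset\R^k$ be a closed ball around it, of radius less than $1/(2j)$, containing no other zero. Then $\nu$ has degree $\pm1$ on $B_j$.

The boundary $\partial B_j$ of $B_j$ in $\R^k$ has a compact neighborhood $F_j\subset\{x\in\R^n:0<\|x\|<2/j\}$ on which $\nu\ne0$. Let $\mu$ be a smooth function whose zero set is the closed set $\{0\}\cup\bigcup_jF_j$. Consider the system
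$$
dx=(\nu(x)\cdot u)\,x\,dt+\mu(x)\,x\sum_{i=1}^ku_i\,dw_i
$$
and the function $V(x)=v(\|x\|)$, where $v(s)=\int_0^st^3(2+\sin(2\pi/t))\,dt$. Then $V\in C^2(\R^n)$ and, with $s=\|x\|>0$,
$$
\LL_uV=sv'(s)\,\nu(x)\cdot u+\tfrac12s^2v''(s)\mu(x)^2\|u\|^2 .
$$
If $\nu(x)\ne0$, this is negative for small negative multiples $u$ of $\nu(x)$. If $\nu(x)=0$, then $\mu(x)\ne0$, $s=1/j$, and $v''(s)=6/j^2-2\pi/j<0$, so it is negative for all $u\ne0$. Thus $V$ is a $y$-SCLF with bound $\rho=\|x\|$, and it has the small control property. Moreover, $Z(x)=U(x)$ where $\mu(x)=0$, and $\operatorname{rk}(x)=k$ elsewhere.

Suppose that a continuous feedback $h$ is stabilizing. For large $j$, every solution starting in $B_j$ then tends to zero with positive probability. Let $\xi\in\partial B_j$, so that the noise vanishes near $\xi$. If $\nu(\xi)\cdot h(\xi)=0$, then $x(t)\equiv\xi$ is a solution, which is impossible. Suppose that $\nu(\xi)\cdot h(\xi)>0$. Any solution from $\xi$ has the form $x(t)=S(t)\xi$ with a scalar stochastic exponential $S$. Near the value $1$, the process $S$ has positive drift and no diffusion. Thus $S(t)\ge1$ for all $t<\zeta$, which is again impossible.

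Therefore $\nu\cdot h<0$ on $\partial B_j$, and the linear homotopy between $h$ and $-\nu$ has no zeros there. So $h$ has nonzero degree on $B_j$ and vanishes at some point of $B_j$. This point is a constant solution, a contradiction.
\end{proof}

\section{Nonholonomic systems with noisy actuators}
Consider a driftless system in which each input has a relative error modeled by white noise in the sense of Ito:
\begin{equation}\label{nh}
dx=\sum_{i=1}^kg_i(x)\,u_i\,(dt+\lambda_i\,dw_i),\qquad x\in\R^n,\quad u\in\R^k,\quad n\ge2 .
\end{equation}
Here $p=0$ and $H=\infty$. If all $\lambda_i=0$, $k<n$, and the vectors $g_i(0)$ are linearly independent, then no continuous static stabilizer exists~\cite{Bro,Cor}. In contrast to~\cite{Nish}, the noise intensity in~\eqref{nh} cannot be chosen separately from the control.

\begin{theorem}\label{nonhol}
Let $g_1,\dots,g_k$ be smooth nowhere vanishing vector fields whose Lie algebra spans $\R^n$ at every point, and let all $\lambda_i\ne0$. For every $\bar u>0$, there is a continuous feedback $h$, smooth outside the origin, with $h(0)=0$ and $\|h\|<\bar u$, that makes~\eqref{nh} globally asymptotically stable in probability.
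\end{theorem}

\begin{proof}
Put $L\phi=\sum_ig_i^T\nabla^2\phi\,g_i$. We first construct a function $v$ with $Lv>0$. The argument adapts Demailly's construction of strictly subharmonic functions~\cite{Dem} by means of Bony's theorem~\cite[Th\'eor\`eme~2.1]{Bony}, which states the following. Let $F$ be relatively closed in an open set $\Omega$, and let $g$ be a locally Lipschitz vector field. If $g(q)\cdot(q-c)=0$ whenever $q\in F$ lies on the boundary of an open ball in $\Omega\setminus F$ with center $c$, then every integral curve of $g$ in $\Omega$ that meets $F$ is contained in $F$.

\emph{Step 1.} Let $\Omega$ be open and connected, and let $\Omega'\subset\Omega$ be open and nonempty. Denote by $\mathcal C$ the convex cone of nonnegative $\phi\in C_c^\infty(\Omega)$ with $L\phi\ge0$ outside $\Omega'$. Consider the open set
$$
S=\Omega'\cup\{x\in\Omega:\ \phi(x)>0\text{ and }L\phi(x)>0\text{ for some }\phi\in\mathcal C\}.
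$$
For each compact $K\subset S$, a finite sum gives $\phi_K\in\mathcal C$ with $\phi_K>0$ and $L\phi_K>0$ on $K\setminus\Omega'$. We claim that $S=\Omega$.

Suppose that $F=\Omega\setminus S$ is nonempty. By the Chow--Rashevskii theorem, any two points of $\Omega$ are joined in $\Omega$ by a chain of integral curves of the fields $\pm g_i$. As $F\ne\Omega$, Bony's theorem gives an open ball $B\subset S$ with center $c$, a point $q\in F\cap\partial B$, and an index $i$ with $g_i(q)\cdot(q-c)\ne0$. Shrinking $B$ towards $q$, we may assume that $\overline B\setminus\{q\}\subset S$.

For large $\kappa$, the function $\psi(x)=e^{-\kappa\|x-c\|^2}-e^{-\kappa\|q-c\|^2}$ satisfies $L\psi(q)>0$. Take $\chi\in C_c^\infty(\Omega;[0,1])$ equal to one on an open neighborhood $O$ of $q$ in which $L\psi>0$. Let $\theta$ be smooth and convex, with $\theta=0$ on $(-\infty,0]$ and $\theta'>0$ on $(0,\infty)$. For $\delta>0$, put $\phi_*=\chi\,\theta(\psi+\delta)$. On $O$ we have
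$$
L\phi_*=\theta'(\psi+\delta)L\psi+\theta''(\psi+\delta)\sum_i(g_i\cdot\nabla\psi)^2\ge0,
$$
and both $\phi_*(q)$ and $L\phi_*(q)$ are positive. Thus $L\phi_*$ can be negative only on the compact set $K=(\operatorname{supp}\chi\setminus O)\cap\{\psi\ge-\delta\}$. As $\delta\to0$, these sets decrease to a subset of $\overline B\setminus\{q\}$, so $K\subset S$ for small $\delta$. For large $C$, the function $\phi_*+C\phi_K$ belongs to $\mathcal C$ and shows that $q\in S$. This contradiction proves the claim.

\emph{Step 2.} For $j\in\mathbb Z$, apply Step~1 to the sets
\begin{gather*}
\Omega_j=\{2^{j-1}<\|x\|<2^{j+2}\},\qquad\Omega_j'=\{2^{j-1}<\|x\|<2^j\},\\
K_j=\{2^j\le\|x\|\le2^{j+1}\},
\end{gather*}
noting that $\Omega_j$ is connected since $n\ge2$. We get nonnegative functions $\phi_j\in C_c^\infty(\Omega_j)$ with $\phi_j>0$ and $L\phi_j>0$ on $K_j$, and $L\phi_j\ge0$ outside $\Omega'_j$. For any constants $c_j>0$, the locally finite sum $v=\sum_jc_j\phi_j$ is smooth and positive on $X$, and
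$$
Lv\ge c_jL\phi_j+c_{j+1}L\phi_{j+1}\quad\text{on }K_j .
$$
Hence $Lv>0$ on $X$ if each ratio $c_{j+1}/c_j$ is small enough. Starting from $c_0=1$, choose $c_1,c_2,\dots$ successively small and $c_{-1},c_{-2},\dots$ successively large. We can ensure at the same time that $c_j\max\phi_j\le1/j$ for $j>0$ and $c_j\min_{K_j}\phi_j\ge|j|$ for $j<0$. Then $v\to0$ at infinity and $v\to\infty$ at the origin.

\emph{Step 3.} The function $V=1/v$, $V(0)=0$, is continuous, positive definite and proper. So it satisfies~\eqref{beta} with an unbounded $\beta_1$. For $x\ne0$,
$$
\LL_uV=\sum_iu_i\,g_i\cdot\nabla V+\frac12\sum_i\lambda_i^2u_i^2\,g_i^T\nabla^2V\,g_i .
$$
If $g_i\cdot\nabla V\ne0$ for some $i$, then a small $u_i$ of the opposite sign, with the other inputs zero, makes this negative. Otherwise $LV=-Lv/v^2<0$, so $g_i^T\nabla^2V g_i<0$ for some $i$, and any $u_i\ne0$ will do. Hence $V$ is a $y$-SCLF for every control bound. The choice
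$$
\rho=\min\Bigl\{\bar u,\ \frac{\sqrt V}{1+\max_i|\lambda_i\,g_i\cdot\nabla V|}\Bigr\}
$$
gives the small control property.

The noise vanishes only at $u=0$, and $0\notin G(x)$. The rank condition forces $k\ge2$, so $R(x)=U(x)\setminus\{0\}$ is path connected. The selection condition therefore holds with $h_0=(\rho/2,0,\dots,0)$, and Theorem~\ref{main} completes the proof.
\end{proof}

The rolling conditions for the three-wheeled trolley in~\cite{ZV} correspond to
$$
g_1=(\cos x_3,\ \sin x_3,\ 1)^T,\qquad g_2=(\cos x_3,\ \sin x_3,\ -1)^T,
$$
where $(x_1,x_2)$ is the position and $x_3$ is the heading angle. These fields and their bracket $[g_1,g_2]=2(-\sin x_3,\cos x_3,0)^T$ span $\R^3$ everywhere. Suppose that both inputs have relative errors as in~\eqref{nh}, with arbitrarily small nonzero intensities. By Theorem~\ref{nonhol}, the position and heading are then globally stabilized in probability by a bounded continuous function of $(x_1,x_2,x_3)$.

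\section{Conclusion}
The Artstein-type theorem on partial stabilization has been extended to Ito systems that are nonlinear in the control, with convexity replaced by a selection condition. This condition can fail only if some controls cancel the noise, and Theorem~\ref{affine} shows that it cannot be omitted even for control-affine systems. Unlike the controller of~\cite{ZV}, our feedback is not given by a closed formula, and its derivatives may be large when the noise is weak. Estimating these derivatives in terms of the noise intensity is left for future work.

\end{document}
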